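# WHICH EDGES SURVIVE SMOOTHING IN ONE-DIMENSIONAL NON-LIPSCHITZ DENOISING?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing methods for TV$^p$ restoration ($0<p<1$) are known to approach stationary points, but this does not say which edges they return. We study this question for unconstrained one-dimensional denoising with weight $\lambda$. A global minimizer keeps a bar of contrast $h$ when its width exceeds order $\lambda h^{p-2}$. We prove that for the smoothing quadratic regularization (SQR) algorithm of Bian and Chen the critical width is the $1/p$-th power of this number, however slowly the smoothing parameter decreases. This holds for a constant starting point, regularization weight $\beta\ge8$, $p\ge1/2$ and $h\le\min\{1,\lambda^{1/(2-p)}\}$. For a reweighted variant we prove, for every $p$, that all sufficiently separated edges of such contrasts are localized to within the critical width under small multiscale noise. At $p=2/3$ this variant locates change points of contrast at most one in standard Gaussian noise under the separation condition $h^2\Delta\ge C\log n$, which has the optimal order. Global minimizers of the same model cannot do so for any $p$ and $\lambda$.

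**Key words.** total variation regularization, non-Lipschitz optimization, smoothing method, edge recovery, change point localization

**AMS subject classifications.** 90C26, 65K05, 94A08, 62G05

## 1. Introduction

We consider the denoising problem

$$
\min_{x\in\mathbb R^n}\ f(x):=\tfrac12\|x-c\|^2+\lambda\sum_{i=1}^{n-1}|x_{i+1}-x_i|^p, \tag{1.1}
$$

where $0<p<1$, $\lambda>0$ and $c$ is the observed signal. It is the one-dimensional unconstrained case of the model of Bian and Chen [1]. Their SQR algorithm replaces $|t|$ by a smooth function with a parameter $\mu\downarrow0$, and reaches an $\epsilon$ scaled first order stationary point in $O(\epsilon^{-2})$ iterations. Better complexity bounds for related problems have since been obtained [3, 8].

Such bounds carry no information on edges, because the constant signal equal to the mean of $c$ is a local minimizer of (1.1) for every $c$. Yet SQR started from a constant does produce edges in the experiments of [1], and the restoration improves when $\mu$ is decreased slowly. It is natural to ask which edges it produces, and whether slow smoothing eventually gives those of a global minimizer.

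Testing a continuation method on an isolated edge goes back to the analysis of the weak string by Blake and Zisserman [2]. For convex total variation, Meyer [9] characterized by a dual norm the data that the model removes entirely. Rojas and Wahlberg [11] showed that the convex model creates spurious change points on staircases. Reweighted least squares with decreasing smoothing was analysed for sparse recovery in [4]. Frommlet and Nuel [7] used a reweighted ridge iteration for segmentation, and showed for orthogonal designs that its threshold differs from that of the target criterion by a constant factor. For change points, Wang, Yu and Rinaldo [12] proved nearly optimal guarantees for the global minimizer of $l_0$ penalized least squares. We know of no earlier result identifying the edges selected by a smoothing method for (1.1).

The answer is expressed by the length

$$
L(h):=\big(\lambda|h|^{p-2}\big)^{1/p}. \tag{1.2}
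$$

A *bar* of contrast $h>0$ and width $|I|$ is a signal $c=h\mathbf 1_I$, where $I=\{i_1+1,\dots,i_2\}$ and $0<i_1<i_2<n$. A method *erases* $c$ if all accumulation points of its iterates are constant, and *keeps* $c$ if none is. For global minimization we use the same words for the set of global minimizers. Put $h_0=\min\{1,\lambda^{1/(2-p)}\}$. We prove the following.

1. For global minimizers the critical width of a bar has order $L(h)^p$. For SQR with a constant start and $\beta\ge8$ it has order $L(h)$, uniformly for slow smoothing. Erasure below this width holds for all $p$. Retention above it is proved for $p\ge1/2$, $h\le h_0$ and $|I|\le n/2$.
2. For all $p$, a reweighted variant of SQR localizes each edge of contrast $|h_j|\le h_0$ to within $O(L(h_j))$ and creates no edge elsewhere. The gaps adjacent to that edge must exceed a constant multiple of $L(h_j)$, and the noise must be small in the norm (1.3).
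3. For $\lambda\ge1$, either method can erase the usual confidence set of white noise while keeping the bars that stand polynomially above it if and only if $p=2/3$. Global minimizers can do this for no $p$.

The quantity $h^2L(h)=\lambda^{1/p}|h|^{3-2/p}$ explains the exponent. As far as critical widths are concerned, smoothing acts as if $p$ had been replaced by $3-2/p$. At $p=2/3$ this is the $l_0$ penalty.

Section 2 describes the methods and a random walk representation of their steps. Section 3 determines the critical width of SQR. Section 4 treats the reweighted method, and section 5 the exponent $2/3$.

**Notations.** We write $(Dx)_i=x_{i+1}-x_i$ and $\|\cdot\|=\|\cdot\|_2$. Vectors indexed by $1,\dots,n-1$ are extended by zero at $0$ and $n$. With $(\Delta U)_i=U_{i+1}-2U_i+U_{i-1}$, we have $DD^T=-\Delta$. For $z>0$ let

$$
H(z)=\lambda^{1/(2-p)}z^{-p/(2-p)},\qquad F(z)=zH(z),\qquad \|y\|_*=\max_J\frac{|\sum_{j\in J}y_j|}{F(|J|)}, \tag{1.3}
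$$

where $J$ ranges over intervals. Multiscale norms of this type are familiar from [5]. The function $H$ is decreasing, $F$ is increasing and concave, and $H(L(h))=|h|$.

## 2. Smoothing methods and a random walk

### 2.1. The two methods

As in [1], let $\theta(t,\mu)=|t|$ for $|t|>\mu$, and $\theta(t,\mu)=t^2/(2\mu)+\mu/2$ otherwise. Let $\tilde f(x,\mu)$ be $f$ with $|\cdot|$ replaced by $\theta(\cdot,\mu)$. Define

$$
\Psi_\mu(t)=\lambda\theta^p(t,\mu)-\lambda(\mu/2)^p,\qquad u_\mu(t)=\Psi_\mu'(t)=w_\mu(t)\,t,\qquad w_\mu(t)=\frac{\lambda p\,\theta^{p-1}(t,\mu)}{\max\{|t|,\mu\}}.
$$

To $\mu$ we attach the length $\ell=(\lambda\mu^{p-2})^{1/2}$. Then

$$H(\ell)=\ell\mu=\sqrt\lambda\,\mu^{p/2},\qquad F(\ell)=\ell^2\mu=\lambda\mu^{p-1}.$$

Direct differentiation gives the following properties.

- $w_\mu$ is nonincreasing in $|t|$, $w_\mu\le2p\ell^2$, and $|u_\mu|\le u_\mu(\mu)=pF(\ell)$.
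- On $[-\mu,\mu]$ we have $w_\mu\ge p\ell^2$ and $0<u_\mu'\le2p\ell^2$. Outside this interval, $w_\mu(t)=\lambda p|t|^{p-2}$.
- $w_\mu\le w_{\sigma\mu}\le\sigma^{p-2}w_\mu$ for $0<\sigma<1$, and $w_{\sigma\mu}(t)=w_\mu(t)$ for $|t|\ge\mu$.

Since $w_\mu(t)$ decreases and $t^{1-p}u_\mu(t)$ increases on $(0,\infty)$, integration gives

$$
\tfrac12\,t\,u_\mu(t)\le\Psi_\mu(t)\le\tfrac1p\,t\,u_\mu(t). \tag{2.1}
$$

Both methods use $\mu_0=1$ and a factor $\sigma\in(0,1)$.

**SQR algorithm [1].** Fix $\beta\ge1$. Given $(x,\mu)$, let $\kappa=8p\ell^2$ and $\mathcal S=\{i:|(Dx)_i|\le2\mu^p\}$. Set $x^+=x+s$, where $s$ solves

$$
\min_{\|s\|_\infty\le\mu^p/2}\ \langle\nabla_x\tilde f(x,\mu),s\rangle+\frac\beta2\|s\|^2+\frac\kappa2\sum_{i\in\mathcal S}(Ds)_i^2. \tag{2.2}
$$

Keep $\mu$ if $\tilde f(\cdot,\mu)$ has decreased by more than $\mu^{2p}$. Otherwise replace $\mu$ by $\sigma\mu$.

This is the algorithm of [1] with their constant $\alpha$ equal to $\lambda$. Their update of $\beta$ is never triggered for (1.1). By [1, Lemmas 3.1 and 3.4], $\tilde f(x^+,\mu)-\tilde f(x,\mu)$ is at most the optimal value of (2.2), $\mu_k\to0$, and $\lim_k f(x^k)$ exists. The iterations that share one value of $\mu$ form a *stage*.

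**Reweighted (RW) method.** Let $\mu_k=\sigma^k$ and

$$
x^{k+1}=\arg\min_x\ \tfrac12\|x-c\|^2+\tfrac12\sum_i w_{\mu_k}\big((Dx^k)_i\big)(Dx)_i^2. \tag{2.3}
$$

This is the usual reweighted least squares step for $\tilde f$. It is obtained from (2.2) by taking $\beta=1$, dropping the bound on $s$, and replacing $\kappa\mathbf 1_{\mathcal S}$ by the weights $w_\mu$.

Monotonicity of $w_\mu$ in $|t|$ and of $\tilde f$ in $\mu$ gives

$$\tilde f(x^{k+1},\mu_{k+1})\le\tilde f(x^k,\mu_k)-\tfrac12\|x^{k+1}-x^k\|^2.$$

So the iterates are bounded and their differences tend to zero. For an accumulation point $\bar x$, project the optimality condition of (2.3) onto $\{y:(Dy)_i=0\text{ whenever }(D\bar x)_i=0\}$ and pass to the limit. This shows that $\bar x$ is a scaled first order stationary point in the sense of [1].

### 2.2. A random walk representation

For $R_1,\dots,R_{n-1}>0$, put $R=\operatorname{diag}(R_i)$, $G=(-\Delta+R)^{-1}$ and $g_i=G_{ii}$. Consider a walk on $\{0,\dots,n\}$ that stops at $0$ and $n$. At any other site $j$, it stops with probability $R_j/(2+R_j)$ and moves to each neighbor with probability $1/(2+R_j)$. Let $X$ be its final position. We write $\mathbb P_i,\mathbb E_i$ when it starts from $i$. The next lemma uses standard ideas on walks and networks [6].

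**LEMMA 2.1.** *Let $0<i,j<n$.*

(i) $\mathbb P_i(X=j)=G_{ij}R_j$ *and* $G_{ij}=g_j\,\mathbb P_i(\text{the walk visits }j)$.

(ii) $\mathbb E_i|X-i|=2g_i$. *The probability of reaching distance $z$ from $i$ in a given direction is at most $g_i/z$.*

(iii) $|(GDy)_i|\le\|y\|_*F(2g_i)$ *and* $|(GDy)_i|\le\|y\|\sqrt{2g_i}$.

(iv) $g_j\le g_i+|i-j|$. *If all $R_j\ge1/(2\ell^2)$, then $g_i\le\ell$.*

(v) *Suppose $b,d\ge1$, $i\pm(b+d+1)\in[0,n]$ and $d\sum_{|j-i|\le b}R_j\ge4$. Then $g_i\le b+d/4$ and $\mathbb P_i(|X-i|\le b+d)\ge1/4$.*

*Proof.* Conditioning on the first step gives (i) and, for every function $Y$ on $\{0,\dots,n\}$,

$$
(G\Delta Y)_i=\mathbb E_iY_X-Y_i. \tag{2.4}
$$

The choices $Y_j=(j-i)_+$ and $Y_j=(i-j)_+$ give $\mathbb E_i(X-i)_+=\mathbb E_i(i-X)_+=g_i$. The walk is a martingale, so Doob's inequality completes (ii). For (iii), take $Y_j=\sum_{l\le j}y_l$ and apply Jensen's inequality.

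The function $j\mapsto G_{ij}$ is nonnegative, vanishes at $0$ and $n$, and is convex on each side of $i$. The absolute values of its two slopes at $i$ sum to $1-R_ig_i$. Hence

$$g_i-|i-j|\le G_{ij}\le g_i,$$

and symmetry of $G$ gives the first part of (iv). For the second part, (2.4) and (i) give $\mathbb E_i(X-i)^2=2\sum_jG_{ij}\le4\ell^2$. Now use (ii).

For (v), the inequality $1\ge\sum_jG_{ij}R_j\ge(g_i-b)\sum_{|j-i|\le b}R_j$ bounds $g_i$. Next let $b'=\lfloor b\rfloor$ and $d'=\lceil d\rceil$. Let $\pi_j$ be the probability of reaching one of the points $i\pm(b'+d')$ from $j$. Between these points $\Delta\pi=R\pi$, so $\pi$ is convex with values in $[0,1]$. Therefore

$$\sum_{|j-i|\le b'}R_j\pi_j=\sum_{|j-i|\le b'}(\Delta\pi)_j\le 2/d'.$$

Thus $\pi_j\le1/2$ for some $|j-i|\le b'$. Convexity between this $j$ and the endpoint on the other side of $i$ gives $\pi_i\le3/4$. □

## 3. The critical width of the SQR algorithm

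In this section, constants depend only on $p$, $\beta$ and positive lower bounds for $\lambda$ and $\sigma$. In particular they are uniform in $n$ and as $\sigma\uparrow1$. We often use $\ell\ge\sqrt\lambda$, $F(\ell)\ge\lambda$ and $\ell\mu^p\le C\mu^{p/2}F(\ell)$.

For a step of SQR from $(x,\mu)$, put

$$t=Dx,\qquad u=u_\mu(t),\qquad v=\kappa\mathbf 1_{\mathcal S}Ds,\qquad U=u+v,\qquad r=c-x-D^TU.$$

The optimality condition of (2.2) says that $s_j$ is the projection of $r_j/\beta$ onto $[-\mu^p/2,\mu^p/2]$. Moreover $Dr=Dc-t+\Delta U$. With $R_i=1/w_\mu(t_i)\ge1/(2\ell^2)$, this reads

$$
U=G(Dc-Dr+Rv). \tag{3.1}
$$

**LEMMA 3.1.** *At the last step of a stage, $\|r\|\le C\mu^p$ and $\|v\|\le4\ell\mu^p$.*

*Proof.* We have $\nabla_x\tilde f=-r-D^Tv$ and $\beta s_j^2\le r_js_j$. So the optimal value of (2.2) is at most $-\frac12(r^Ts+\|v\|^2/\kappa)$. The decrease of $\tilde f$ is at most $\mu^{2p}$, and hence

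$$\sum_j\min\{r_j^2/\beta,\ |r_j|\mu^p/2\}+\|v\|^2/\kappa\le2\mu^{2p}.$$

Both bounds follow. □

Our first theorem rests on a maximum principle for $U$. It is in the spirit of the invariant regions for viscous diffusion equations in [10].

**THEOREM 3.2.** *Let $0<p<1$, $\beta\ge8$, and let $x^0$ be constant. There is $\varepsilon>0$ such that, if $\|c\|_*\le\varepsilon$, the SQR iterates satisfy $\|Dx^k\|_\infty\le\mu_k$ for all $k$. In particular SQR erases $c$.*

*Proof.* Let $N=(-\Delta+\kappa^{-1})^{-1}Dc$. By Lemma 2.1, $\|N\|_\infty\le\varepsilon F(4\ell)\le4\varepsilon F(\ell)$. Define

$$\Gamma(x,\mu)=\max\{\|u-N\|_\infty,\ 2\|N\|_\infty\}.$$

Call $(x,\mu)$ *admissible* if $\|t\|_\infty\le\mu$ and $\Gamma\le\frac23\sigma pF(\ell)$. For such a pair, $\mathcal S$ contains every index.

*A step with fixed $\mu$.* Let $(x,\mu)$ be admissible. We claim that $\|U-N\|_\infty\le\Gamma$. Suppose that the maximum of $U-N$ exceeds $\Gamma$ and is attained at $i$. Then $U_i>u_i$, so $(Ds)_i>0$. Also $\Delta(U-N)_i\le0$, so $(Dr)_i\le N_i/\kappa-t_i$. Projection onto an interval is monotone and nonexpansive, whence

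$$0<U_i-u_i=\kappa(Ds)_i\le\frac\kappa\beta(Dr)_i\le\frac{N_i-\kappa t_i}{8}.$$

Thus $\kappa t_i<N_i$ and

$$U_i\le\big(w_\mu(t_i)-p\ell^2\big)t_i+N_i/8\le|N_i|/4,$$

where we used $0\le w_\mu(t_i)-p\ell^2\le\kappa/8$. This gives $U_i-N_i\le\frac54\|N\|_\infty\le\Gamma$, a contradiction. The minimum of $U-N$ is treated symmetrically.

It follows that $|U_i|\le\frac32\Gamma\le\sigma pF(\ell)$. Now $t_i^+=t_i+(U_i-u_i)/\kappa$, and $0<u_\mu'\le\kappa$ on $[-\mu,\mu]$. So $t_i^+$ lies between $t_i$ and the point of $[-\mu,\mu]$ at which $u_\mu=U_i$. Consequently $\Gamma(x^+,\mu)\le\Gamma(x,\mu)$. Since $p\ell^2|t_i^+|\le|u_\mu(t_i^+)|\le\sigma pF(\ell)$, we also get $\|t^+\|_\infty\le\sigma\mu$.

*A change of $\mu$.* Let $\varrho=\sigma^{p-2}$, and mark with primes the quantities for $\sigma\mu$. We have $\|u'-u\|_\infty\le(\varrho-1)\|u\|_\infty$. The identity

$$(-\Delta+1/\kappa')(N'-N)=(1/\kappa-1/\kappa')N$$

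gives $\|N'-N\|_\infty\le(\varrho-1)\|N\|_\infty$. Since $\|u\|_\infty+\|N\|_\infty\le2\Gamma$, we obtain $\Gamma'\le\varrho^2\Gamma\le\sigma^{-4}\Gamma$.

*Induction.* Initially $\Gamma\le8\varepsilon\lambda$. As long as the preceding pairs are admissible, we therefore have

$$
\Gamma\le8\varepsilon\mu^{-4}F(\ell). \tag{3.2}
$$

At the last step of a stage, (3.1) and Lemmas 2.1 and 3.1 give

$$\|u\|_\infty\le2\varepsilon F(\ell)+\|r\|\sqrt{2\ell}+2\|v\|_\infty\le(2\varepsilon+C\mu^{p/2})F(\ell).$$

So the next stage starts with

$$
\Gamma'\le C(\varepsilon+\mu^{p/2})F(\ell'). \tag{3.3}
$$

Choose $\mu_*\le1$ with $C\mu_*^{p/2}\le\sigma p/3$. Then choose $\varepsilon$ with $C\varepsilon\le\sigma p/3$ and $8\varepsilon(\sigma\mu_*)^{-4}\le2\sigma p/3$. By (3.2), every stage with parameter at least $\sigma\mu_*$ starts from an admissible pair. By (3.3), so does every later stage. □

The next theorem shows that this threshold is sharp on bars.

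**THEOREM 3.3.** *Let $1/2\le p<1$, $\beta\ge1$, and let $c$ be a bar of contrast $h\le h_0$. From any starting point, SQR satisfies*

$$\lim_{k\to\infty}f(x^k)\le Ch^2L(h)=C\lambda^{1/p}h^{3-2/p}.$$

*Proof.* Put

$$E_\mu(x)=\tfrac12\|x-c\|^2+\sum_i\Psi_\mu(t_i),\qquad E_*=h^2L(h),\qquad \zeta=H(\ell)/h.$$

Since $h\le\sqrt\lambda$, we have $L(h)\ge\sqrt\lambda$ and $E_*=hF(L(h))\ge\lambda h$. Consider the point $x$ from which the last step of a stage is taken, and write $E=E_\mu(x)$.

*The stopping error.* On $\mathcal S$ we have $R_i\le(2\mu^p)^{2-p}/(\lambda p)$, and $v$ vanishes off $\mathcal S$. Lemma 3.1 gives

$$
\delta:=\|r\|^2+v^TRv\le C\big(\mu^{2p}+\mu^{5p-2-p^2}\big)\le C\mu^{p/2}\le C\zeta E_*. \tag{3.4}
$$

The middle inequality is the only place where $p\ge1/2$ is needed.

Write $U=V+Z$ with $V=GDc$, and let $\|Y\|_R^2=\|D^TY\|^2+Y^TRY=Y^TG^{-1}Y$. By (3.1),

$$\|Z\|_R^2=-r^TD^TZ+v^TRZ,$$

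so $\|Z\|_R^2\le\delta$. Let $M=\|V\|_R^2$. Using $c-x=D^TU+r$ and $u=U-v$, we find that $(\|x-c\|^2+u^Tt)^{1/2}$ differs from $M^{1/2}$ by at most $2\delta^{1/2}$. By (2.1),

$$
E\le C(M+\delta),\qquad M\le C(E+\delta). \tag{3.5}
$$

*A bound for $u$.* We have $M=V^TDc=h(V_{i_1}-V_{i_2})$. Lemma 2.1(i) shows that $V_{i_1}\ge0\ge V_{i_2}$, so both values are at most $M/h$ in absolute value. Furthermore

$$|V_i|\le|u_i|+|v_i|+\sqrt{g_i}\,\|Z\|_R\le CF(\ell),$$

and therefore

$$
M\le ChF(\ell). \tag{3.6}
$$

Away from $i_1$ and $i_2$ we have $\Delta V=RV$. So $|V_i|$ is at most $M/h$ times the probability of visiting $i_1$ or $i_2$ from $i$. By Lemma 2.1(ii) and (iv), $\|V\|^2\le C\ell M^2/h^2$. Also $\|Z-v\|^2/\ell^2\le8\delta$. For $\zeta\le1$, (3.4)–(3.6) now yield

$$
\|u\|^2/\ell^2\le C\big(M^2/(h^2\ell)+\delta\big)\le C\zeta(E+E_*). \tag{3.7}
$$

*The cost of decreasing $\mu$.* Let $\zeta\le1$ and $\Lambda=\zeta^{-1/3}$. If $|t_i|\le\Lambda\mu$, then $\ell^2\min\{t_i^2,\mu^2\}\le\Lambda^2u_i^2/(p\ell)^2$. If $|t_i|>\Lambda\mu$, then $\ell^2\mu^2=\lambda\mu^p\le\Lambda^{-p}u_it_i/p$. By (2.1) and (3.7),

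$$\ell^2\sum_i\min\{t_i^2,\mu^2\}\le C\zeta^{p/3}(E+E_*).$$

The same bound holds for $t^+$. Indeed, $\ell^2\sum_{\mathcal S}(Ds)_i^2\le C\mu^{2p}\le C\zeta E_*$, while off $\mathcal S$ the minimum already equals $\mu^2$. The properties of $w_\mu$ give

$$\Psi_{\sigma\mu}(\tau)-\Psi_\mu(\tau)\le(\sigma^{p-2}-1)\,\ell^2\min\{\tau^2,\mu^2\}.$$

Since $E_\mu$ does not increase within a stage, the value $E'$ for the next stage satisfies

$$
E'+E_*\le\big(1+C(1-\sigma)\zeta^{p/3}\big)(E+E_*). \tag{3.8}
$$

*Conclusion.* In the first stage with $\zeta\le1$ we have $L(h)\le\ell\le L(h)/\sigma$. There, (3.4)–(3.6) give $E\le CE_*$. Each later stage multiplies $\zeta$ by $\sigma^{p/2}$, and $(1-\sigma)/(1-\sigma^{p^2/6})\le6/p^2$. So (3.8) gives $E\le CE_*$ in all later stages. Finally $f(x)\le E+\lambda n(\mu/2)^p$ and $\mu\to0$. □

We now compare with global minimizers. Recall that $L(h)^p=\lambda h^{p-2}$.

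**COROLLARY 3.4.** *Let $c$ be a bar of contrast $h$ and width $|I|\le n/2$.*

(i) *Global minimization erases $c$ if $|I|\le L(h)^p/2$, and keeps it if $|I|>8L(h)^p$.*

(ii) *SQR with $\beta\ge8$ and a constant start erases $c$ if $|I|\le L(h)/C$. If $p\ge1/2$ and $h\le h_0$, it keeps $c$ when $|I|\ge CL(h)$.*

*Proof.* Every constant signal has objective value at least $h^2|I|/4$, while $f(c)=2\lambda h^p$. This and Theorem 3.3 prove the two statements on keeping. Since $\|c\|_*=h/H(|I|)$, Theorem 3.2 proves erasure in (ii).

For erasure in (i), let $\bar c$ be the constant signal equal to the mean of $c$. A global minimizer has the form $\bar c+y$ with $y$ of mean zero. Suppose $y\ne0$, and let $a$ be its mean on $I$. Then

$$f(\bar c+y)-f(\bar c)=\tfrac12\|y\|^2-h|I|a+\lambda\sum_i|(Dy)_i|^p.$$

This is positive if $a\le0$. It is positive if $a\ge2h$, because $\|y\|^2\ge|I|a^2$. If $0<a<2h$, the last sum is at least $a^p$ by subadditivity, and $h|I|a\le2|I|h^{2-p}a^p\le\lambda a^p$. So it is positive in this case too, a contradiction. □

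**REMARK 3.1.** Theorems 3.2 and 3.3 also apply, row by row, to images with identical rows, using the two-dimensional difference operator of [1] and a constant start. The subproblem then has identical rows as its solution. The stopping test for a row only becomes stricter, so Lemma 3.1 remains valid.

## 4. Edge localization by the reweighted method

Let $c=x^\circ+\xi$, where $x^\circ$ is piecewise constant with jumps $h_j=(Dx^\circ)_{i_j}\ne0$ at $i_1<\dots<i_m$. The case $m=0$ is allowed. Put $i_0=0$, $i_{m+1}=n$ and $L_j=L(h_j)$.

**THEOREM 4.1.** *For $0<p<1$ and $0<\sigma<1$ there are constants $A,K$ and $\varepsilon\in(0,1]$, depending only on $p$ and $\sigma$, with the following property. Suppose that $\|Dx^0\|_\infty\le1$, $\|\xi\|_*\le\varepsilon$, and*

$$|h_j|\le h_0,\qquad\min\{i_j-i_{j-1},\ i_{j+1}-i_j\}\ge KL_j\qquad(1\le j\le m).$$

*Then the windows $W_j=\{i:|i-i_j|\le AL_j\}$ are disjoint, and every accumulation point $\bar x$ of the RW method satisfies*

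$$
(D\bar x)_i=0\quad\text{for }i\notin\bigcup_jW_j,\qquad\Big|\sum_{i\in W_j}(D\bar x)_i-h_j\Big|\le\frac{|h_j|}8\quad\text{for every }j.
$$

*Proof.* Write $t^k=Dx^k$. In iteration $k$ we use Lemma 2.1 with $R_i=1/w_{\mu_k}(t_i^k)$. The optimality condition of (2.3) gives

$$
t^{k+1}=RGDc=Dc+\Delta GDc. \tag{4.1}
$$

By Lemma 2.1(i), the jump $h_j$ contributes $h_j\mathbb P_{i_j}(X=i)$ to $t_i^{k+1}$.

Let $q=\min\{2,\sigma^{-(1-p)/2}\}$, and define $B$ by $(q-1)B^p=3072$. We shall take $A\ge B$ large, then $K\ge400A$ large and $\varepsilon$ small.

Let $\ell_k$ be the length attached to $\mu_k$. The bound $|h_j|\le h_0$ gives $L_j\ge\max\{1,\ell_0\}$. Let $k_j$ be the last $k$ with $\ell_k\le L_j$, and write $\nu=k-k_j$, which depends on $j$. For $\nu\ge1$,

$$
\ell_k\le\sigma^{-\nu}L_j,\qquad F(\ell_k)\ge q^{2\nu-2}|h_j|L_j,\qquad\mu_{k+1}\le\sigma^\nu|h_j|/L_j. \tag{4.2}
$$

Put $b_{j,\nu}=\min\{Bq^\nu,A\}L_j$. We prove by induction on $k$ that

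- **(I)** $|t_i^k|\le\mu_k$ for all $i$ outside the windows;
- **(II)** $\sum_{|i-i_j|\le b_{j,\nu}}|t_i^k|\ge|h_j|/8$ for every $j$ with $\nu\ge1$.

Both hold at $k=0$. Assume that they hold at $k$.

*Step 1: the walk from a true edge stays close to it.* If $\nu\le0$, then $g_{i_j}\le\ell_k\le L_j$. If $\nu\ge1$, put $b=b_{j,\nu}$ and $d=(q-1)b/2$, so that $d\ge L_j$. Since $R_i\ge|t_i^k|^{2-p}/(2\lambda)$, Jensen's inequality and (II) give

$$\sum_{|i-i_j|\le b}R_i\ge\frac{(3b)^{p-1}(|h_j|/8)^{2-p}}{2\lambda}\ge\frac{(b/L_j)^p}{384\,b}\ge\frac4d.$$

Lemma 2.1(v) therefore yields

$$
g_{i_j}\le2b,\qquad\mathbb P_{i_j}(|X-i_j|\le b+d)\ge1/4. \tag{4.3}
$$

Let $\nu_+=\max\{\nu,0\}$. Use (4.2) when $\nu\ge1$, and $|h_j|\le H(\ell_k)$ when $\nu\le0$. In both cases,

$$
g_{i_j}\le2AL_j,\qquad|h_j|\,g_{i_j}\le8Bq^{-\nu_+}F(\ell_k). \tag{4.4}
$$

*Step 2: no new edge appears.* Let $i$ lie outside the windows. By Lemma 2.1,

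$$|(GDc)_i|\le2\varepsilon F(\ell_k)+\sum_j|h_j|\,g_{i_j}\,\mathbb P_i(\text{the walk visits }i_j).$$

For the nearest true edge on either side, the probability is at most $\min\{1,\sigma^{-\nu_+}/A\}$. Its term is thus at most $\eta(A)F(\ell_k)$, where

$$\eta(A)=\sup_{\nu\ge0}8Bq^{-\nu}\min\{1,\sigma^{-\nu}/A\}\to0\qquad(A\to\infty).$$

By (4.4) and Lemma 2.1(ii), passing from one true edge to the next has probability at most $2A/K$. By the Markov property, the remaining terms are bounded by two geometric series. Hence

$$|(GDc)_i|\le\big(2\varepsilon+2\eta(A)+64AB/K\big)F(\ell_k)\le p\sigma F(\ell_k)$$

for suitable $A,K,\varepsilon$. By (I), $R_i\le1/(p\ell_k^2)$. So (4.1) gives $|t_i^{k+1}|\le\sigma\mu_k$, which is (I) at $k+1$.

*Step 3: the noise and the other edges have little effect near $i_j$.* Let $a\ge0$, $d'\ge L_j$ and $a+d'\le100AL_j$. Let $\phi$ equal $1$ for $|i-i_j|\le a$ and decrease linearly to $0$ at distance $a+d'$. We claim that

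$$
\Big|\sum_i\phi_it_i^{k+1}-h_j\,\mathbb E_{i_j}\phi_X\Big|\le|h_j|/16. \tag{4.5}
$$

Let $\Xi$ denote the partial sums of $\xi$. By (4.1) and summation by parts, the noise contributes

$$\sum_i(\Delta\phi)_i\big(\Xi_i-\Xi_{i_j}+(GD\xi)_i\big).$$

Here $\|\Delta\phi\|_1\le4/L_j$. On the support of $\Delta\phi$ we have $|i-i_j|\le101AL_j$, and so $g_i\le103AL_j$ by Lemma 2.1(iv). The noise thus contributes at most

$$\frac{4\varepsilon}{L_j}\big(F(101AL_j)+F(206AL_j)\big)\le1228A\varepsilon|h_j|.$$

For the other edges, consider a gap $z=i_{l+1}-i_l$, so that $z\ge K\max\{L_l,L_{l+1}\}$. The walk from $i_l$ reaches the middle of this gap with probability at most $2g_{i_l}/z$, and

$$|h_l|\,\frac{2g_{i_l}}z\le\frac{4AF(L_l)}z\le\frac{4AF(z/K)}z=\frac{4A}KH(z/K)\le\frac{4A}K|h_{l+1}|.$$

The same holds in the opposite direction. The support of $\phi$ does not extend beyond the middle of either gap adjacent to $i_j$. Multiplying along successive gaps, we see that edge $l\ne j$ contributes at most $(4A/K)^{|l-j|}|h_j|$. These contributions sum to at most $16A|h_j|/K$. Taking $K$ large and $\varepsilon$ small proves (4.5).

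*Step 4: a true edge is created and then persists.* If $\nu=0$, take $a=4L_j$ and $d'=L_j$. Then $\mathbb E_{i_j}\phi_X\ge1/2$ by Lemma 2.1(ii). Since $5L_j\le b_{j,1}$, (4.5) gives (II) at $k+1$.

If $\nu\ge1$, take $a=b+d$ and $d'=d$, with $b,d$ as in Step 1. By (4.3) and (4.5),

$$\sum_{|i-i_j|\le qb}|t_i^{k+1}|\ge3|h_j|/16.$$

If $qb\le AL_j$, then $qb=b_{j,\nu+1}$ and (II) follows.

Otherwise $Bq^{\nu+1}>A$ and $b_{j,\nu+1}=AL_j$. The indices of the sum that lie outside $W_j$ lie outside all windows. By Step 2 and (4.2), they contribute at most

$$3qb\,\mu_{k+1}\le6B(q\sigma)^\nu|h_j|.$$

Since $q\sigma<1$ and $Bq^{\nu+1}>A$, this is at most $|h_j|/16$ once $A$ is large. Again (II) follows, and the induction is complete.

By (I), $D\bar x$ vanishes outside the windows. Finally apply (4.5) with $a=99AL_j$ and $d'=L_j$. By (4.4) and Lemma 2.1(ii), $\mathbb E_{i_j}\phi_X\ge95/99$. Passing to the limit along a subsequence converging to $\bar x$ proves the remaining assertion, since $4/99+1/16<1/8$. □

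## 5. The exponent 2/3

Let

$$\mathcal N_n=\Big\{\xi\in\mathbb R^n:\ \Big|\sum_{j\in J}\xi_j\Big|\le\sqrt{6|J|\log n}\ \text{ for every interval }J\Big\}.$$

By a union bound, independent centered Gaussian noise of variance at most one belongs to $\mathcal N_n$ with probability at least $1-1/n$.

For $p=2/3$ we have $F(z)=\lambda^{3/4}\sqrt z$. The choice

$$
\lambda=(6\varepsilon^{-2}\log n)^{2/3} \tag{5.1}
$$

makes $\mathcal N_n$ exactly the set $\{\|\xi\|_*\le\varepsilon\}$, and gives $L(h)=6\varepsilon^{-2}h^{-2}\log n$. Theorem 4.1 therefore has the following consequence.

**COROLLARY 5.1.** *Let $p=2/3$, let $\lambda$ be given by (5.1) with $\varepsilon$ from Theorem 4.1, and let $\xi$ be independent centered Gaussian noise of variance at most one. There are $C_1,C_2$, depending only on $\sigma$, with the following property. Suppose that*

$$|h_j|\le1,\qquad h_j^2\min\{i_j-i_{j-1},\ i_{j+1}-i_j\}\ge C_1\log n\qquad(1\le j\le m).$$

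*Then, with probability at least $1-1/n$, every accumulation point of the RW method from a constant start has a jump within distance $C_2h_j^{-2}\log n$ of each $i_j$, and has no jump outside these neighborhoods.*

For unit variance, no estimator is uniformly consistent when the squared contrast times the spacing is a small multiple of $\log n$. No estimator has localization error of smaller order than $h^{-2}$ [12, Lemmas 1 and 2]. So the separation condition has the optimal order, and the radius is optimal up to the factor $\log n$. The radius is the one obtained in [12, Theorem 3] by global minimization with an $l_0$ penalty.

The last theorem shows that this behavior is produced by the smoothing and is specific to $p=2/3$. Call a method *matched to white noise* if there are weights $\lambda_n\ge1$ such that

- **(a)** for all large $n$, it erases every $c\in\mathcal N_n$;
- **(b)** for each $a>0$ and all large $n$, it keeps every centered bar with $h\le1$, $|I|\le n/3$ and $h^2|I|\ge n^a$.

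**THEOREM 5.2.** *Fix $p,\sigma\in(0,1)$ and use constant starting points.*

(i) *The RW method, and SQR with any fixed $\beta\ge8$, are each matched to white noise if and only if $p=2/3$. In that case $n^a$ can be replaced by $C\log n$ in* (b).

(ii) *Global minimization of (1.1) is matched to white noise for no $p$. More strongly, let $n\to\infty$ through even integers, and let $\lambda_n>0$ be any weights for which it erases standard Gaussian noise with probability tending to one. Then, for large $n$, it erases every bar of contrast $1$ and width at most $n^{p/2}$.*

*Proof.* (i) Both methods erase $c$ when $\|c\|_*\le\varepsilon$, by Theorem 3.2 and by Theorem 4.1 with $m=0$. For $p\ge1/2$, both keep centered bars with $h\le1$ and $CL(h)\le|I|\le n/3$, by Corollary 3.4 and Theorem 4.1. The constants are uniform for $\lambda\ge1$, and we may take $\varepsilon\le1$. For $p=2/3$, the choice (5.1) therefore gives (a) and (b).

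Let $p<2/3$. The bar with $|I|=\lfloor n/3\rfloor$ and $h=\varepsilon|I|^{-p/(2-p)}$ is erased for every $\lambda\ge1$. It has $h^2|I|=\varepsilon^2|I|^{(2-3p)/(2-p)}$, so (b) fails.

Let $p>2/3$. The centered bar with $|I|=\lfloor n/3\rfloor$ and $h=|I|^{-1/2}$ belongs to $\mathcal N_n$. So (a) forces $CL(h)>|I|$, that is,

$$L(1)=\lambda_n^{1/p}\ge|I|^{(3p-2)/(2p)}/C.$$

Bars of contrast $1$ and width about $n^{(3p-2)/(4p)}$ are then erased, and (b) fails again.

(ii) Let $c$ be standard Gaussian noise. The difference between its means on the two halves is $2\gamma/\sqrt n$, where $\gamma$ is standard normal. Fitting the two halves separately changes the objective value of the best constant by

$$-\gamma^2/2+2^p\lambda_nn^{-p/2}|\gamma|^p.$$

If this is nonnegative with probability tending to one, then $\lambda_nn^{-p/2}\to\infty$. Corollary 3.4(i) now gives the stronger assertion. Since (a) implies its hypothesis, the first assertion follows as well. □

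**REMARK 5.1.** For SQR we have proved erasure of noise and retention of noiseless bars. Localization of edges in the presence of noise is proved only for the RW method, and a window may contain several jumps. The condition $\beta\ge8$ is allowed in [1], but excludes the value used in the experiments there. Active linear constraints, blurring operators and curved edges in two dimensions are not covered.
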